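# Beyond the Minibatch Mean: Minimax Noise Floors for Stateless Coordinatewise Quantized Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantized network can be trained without shadow weights by letting each integer code jump to a neighbor with a probability computed from the current minibatch. Xu, Li, Ma and Cui proposed to amplify these probabilities, but their analysis does not determine whether amplification lowers the floor caused by gradient noise. We find the minimax squared-gradient floor per weight, up to absolute constants, for stateless coordinatewise rules on $L$-smooth nonconvex losses. Suppose the grid spacing is $s$ and each step draws $n$ gradients whose coordinates have $L^p$ norm at most $\sigma\ge Ls$, where $2\le p\le\infty$. Once the horizon $T$ exceeds a polynomial burn-in, the floor is
$$L^2s^2+\frac{\sigma^2}{n^{2-2/p}}+\frac{\sigma^2}{n\log T}.$$
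It is attained by *product routing*, which multiplies one factor per sample instead of averaging the samples. For bounded gradients, the noise term falls from the $\sigma^2/n$ of stochastic rounding to $\sigma^2/n^2$. The full gain necessarily takes exponentially many steps. No coordinatewise amplifier of the minibatch mean achieves it. For bounded gradients, the best such amplifier has noise term $\sigma^2/n$ if the noise law may vary with the weights, and at best $\sigma^2/n^{4/3}$ if one law is common to all weights and endpoints. These two lower bounds extend to group-normalized amplifiers and top-$k$ selection, for groups of even size at least a constant times $\log T$.

## 1 Introduction

Quantization-aware training usually updates a full-precision copy of every weight and deploys its rounded value. The copy takes far more memory than the deployed model, so several methods discard it and update the integer codes directly. The simplest is stochastic rounding (Gupta et al., 2015; Zhao et al., 2025). It moves a code one cell against the minibatch gradient, with probability proportional to the magnitude of that gradient.

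These methods handle gradient noise poorly. A smaller stepsize makes jumps rarer, but it leaves the proportion of wrong jumps unchanged. Li et al. (2017) showed that stochastic rounding therefore fails to concentrate as the stepsize vanishes.

Let $\mathcal E_T$ denote the squared feasible gradient per weight, averaged over $T$ steps, and let $\Delta$ be the initial loss gap. For $d$ weights, batch size $n$, per-sample variance at most $\sigma^2$ and uncapped jump probabilities, Xu et al. (2026, Appendix F) prove
$$\mathcal E_T\le\frac{2\Delta}{d\eta T}+\frac{L^2s^2}{4}+\frac{Ls\sigma}{\sqrt n}+\frac{2\sigma^2}{n}.\tag{1}$$
They also show that the grid floor $L^2s^2/4$ is unavoidable. The last two terms do not depend on the stepsize $\eta$. They reach the grid floor only when $n$ is of order $\kappa^2$, where $\kappa=\sigma/(Ls)$. **We ask how far a different jump rule can lower these terms without storing anything besides the codes.**

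**Existing Results.** The QAR framework of Xu et al. (2026) splits a jump rule into a *route*, which produces a signal, and an *amplifier*, which turns the signal into a probability. Their power amplifiers favor large signals. In their experiments, strong amplification is best at 2 bits and no amplification is best at 8 bits. Their noisy bound adds to (1) a trajectory-dependent margin whose sign is left open.

DUET (Kim and Yun, 2026) moves only the weights with the largest signals, and compares one such step with stochastic rounding for a given target update. ECO (Nikdan et al., 2026) and error diffusion (Bonin, 2026) instead carry information between steps. We know of no earlier guarantee that improves the order of the noise floor in (1) without such state, and of no lower bound covering arbitrary amplifiers.

**Contribution.** We first find the limits of amplifying the minibatch mean. Even for bounded gradients, no coordinatewise amplifier improves the worst-case order $\sigma^2/n$. If a single noise law is common to all weights and endpoints, amplification does help, but skewness stops it at $\sigma^2/n^{4/3}$. Both lower bounds also hold for permutation-equivariant amplifiers on sufficiently large groups, which include the power amplifiers of QAR (Theorem 1).

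We then show that changing the route removes both obstacles. Product routing works for every smooth loss and every unbiased gradient oracle with bounded $p$-th moments, $p\ge2$ (Theorem 3). After a polynomial burn-in, it is minimax optimal among stateless coordinatewise rules for every $n$ and $p$ (Corollary 5). For bounded gradients, it reaches the order of the grid floor with a batch of order $\kappa+\kappa^2/\log T$ in place of $\kappa^2$.

Finally, for problems in which no descent move is blocked by the codebook boundary, we determine how the long-run benefit of amplification depends on the grid spacing. This result covers time-independent coordinatewise rules with $n\ge\kappa^{2/3}$ and a sufficiently wide codebook (Theorem 6).

## 2 Preliminaries

Fix an integer $K\ge1$ and a spacing $s>0$. The codebook is $\mathcal K=\{-K,\dots,K\}$, and an *endpoint* is a point $\mathbf q=s\mathbf k$ of the grid $\mathcal Q=s\mathcal K^d$. Writing $\mathbf g=\nabla f(\mathbf q)$, the feasible gradient of Xu et al. (2026) is
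$$(\mathbf g_{\mathcal Q}(\mathbf q))_i=g_i\,\mathbf 1\{k_i-\operatorname{sign}(g_i)\in\mathcal K\}.$$
We use their criterion, normalized per weight:
$$\mathcal E_T=\frac1{dT}\sum_{t=0}^{T-1}\mathbb E\|\mathbf g_{\mathcal Q}(\mathbf q_t)\|_2^2,\qquad\Delta=f(\mathbf q_0)-\min_{\mathcal Q}f.$$

**Assumption 1 (Smoothness).** The loss is differentiable, and for all $\mathbf x,\mathbf y$,
$$f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac L2\|\mathbf y-\mathbf x\|_2^2.$$

**Assumption 2 (Gradient moments).** At endpoint $\mathbf q$, a step draws fresh i.i.d. vectors $\widehat{\mathbf g}^{(1)},\dots,\widehat{\mathbf g}^{(n)}$ with mean $\nabla f(\mathbf q)$. For a given $p\in[2,\infty]$, they satisfy $\|\widehat g_i^{(j)}\|_{L^p}\le\sigma$.

The sampling law may depend on $\mathbf q$, and its coordinates may be dependent. The moments are uncentered, so $|g_i|\le\sigma$ on the grid. We assume $\kappa=\sigma/(Ls)\ge1$ throughout.

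A *problem* consists of a loss, a sampling law and a starting endpoint satisfying these assumptions. It is *bounded* if $p=\infty$. It is *homogeneous* if there are a random variable $\xi$ and fixed signs $\varsigma_i$ such that $\widehat g_i^{(j)}-g_i$ has the law of $\varsigma_i\xi$ at every endpoint.

**Stateless rules.** We use the QAR step, except that the route may see the individual samples. Step $t$ computes
$$u_i=\mathcal U_t\big(\widehat g_i^{(1)},\dots,\widehat g_i^{(n)}\big),\qquad M_i=\mathbf 1\{k_i-\operatorname{sign}(u_i)\in\mathcal K\}.$$
It then draws $J_i\in\{0,M_i\}$ with fresh randomness and replaces $k_i$ by $k_i-\operatorname{sign}(u_i)J_i$.

- In a *coordinatewise rule*, the $J_i$ are independent Bernoulli variables with means $M_i\mathcal A_t(u_i)$, for an amplifier $\mathcal A_t:\mathbb R\to[0,1]$.
- In a *group rule*, the coordinates are split into groups $G$ of a common even size $N$. The law of $\mathbf J_G$ depends only on $(t,\mathbf u_G,\mathbf M_G)$ and is equivariant under permutations of $G$.
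- A rule of either kind is a *mean rule* if $u_i=\bar g_i:=\frac1n\sum_j\widehat g_i^{(j)}$.

All maps are arbitrary measurable functions. They may depend on $t,T,n,p,K,L,s,\sigma$, but not otherwise on the problem.

Stochastic rounding is the coordinatewise mean rule with $\mathcal A_t(u)=\min\{1,\eta|u|/s\}$. QAR-$\gamma$ with the SGD route is a group mean rule, for any schedule of $\gamma$ and $\eta$. So is top-$k$ selection on the minibatch gradient with random tie-breaking.

Below, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

## 3 Limits of Amplified Routing

Consider a weight whose best code lies at the edge of the codebook. A good rule must return the weight to this code faster than it lets the weight leave. But the batches seen at the best code can imitate those of a problem with the opposite gradient. A rule that moves quickly in the second problem must then leave quickly in the first.

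A mean rule is easy to mislead in this way. A slight increase in variance makes the law of the batch mean dominate a constant multiple of a shifted law, including in the far tails. If the noise law cannot change, skewness produces the same effect on one tail.

**Theorem 1 (Lower bounds for amplifying the mean).** *Fix $n,T,K\ge1$. Consider a mean rule that is coordinatewise, or is a group rule with $N\ge C\log(2T)$.*

*(a) There is a bounded problem on which $\mathcal E_T\ge c\sigma^2/n$.*

*(b) There is a bounded homogeneous problem on which $\mathcal E_T\ge c\sigma^2/n^{4/3}$.*

In part (a), the loss is linear and the noise variance differs by about 10% between two adjacent codes. A route that sees individual samples is harder to mislead. It is limited by rare outliers and by the length of the run.

**Theorem 2 (Lower bounds for arbitrary routes).** *Fix $n,T,K\ge1$, $p\in[2,\infty]$ and a coordinatewise rule.*

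*(a) There is a problem with moment order $p$ on which $\mathcal E_T\ge c\sigma^2/n^{2-2/p}$.*

*(b) There is a bounded homogeneous problem on which $\mathcal E_T\ge c\sigma^2/(n\log(20T))$.*

Both theorems are proved in Appendix B. At $p=2$, Theorem 2 shows that a second-moment bound alone allows no coordinatewise rule to improve the order $\sigma^2/n$.

## 4 Product Routing: A Multiplicative Endpoint Algorithm

### 4.1 First Moments Set the Floor

A continuous step $-\eta u_i$ has curvature cost $\frac L2\eta^2\,\mathbb Eu_i^2$, which makes the minibatch mean a natural route. A one-cell jump taken with probability $\eta|u_i|/s$ has curvature cost $\frac L2\eta s\,\mathbb E|u_i|$. The quantity to minimize on a grid is therefore the *first absolute moment* of the route. A large variance only restricts the stepsize, through the requirement that probabilities be at most one.

Products exploit this difference. If $x_1,\dots,x_n\in[-1,1]$ are independent with mean $y/n$, then
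$$\mathbb E\prod_j(1\pm x_j)=(1\pm y/n)^n,$$
whatever their variance or skewness. Both products are nonnegative, so these formulas also bound the first absolute moment of their difference.

### 4.2 The Proposed Algorithm

To allow unbounded samples, we extend $1+x$ outside $[-1,1]$ by
$$\psi(x)=x+\max\{1,|x|\}.$$
This function is nonnegative and 2-Lipschitz, and $\psi(x)-\psi(-x)=2x$.

> **Algorithm 1: one step of product routing.**
> **Input:** code $\mathbf k$, stepsize $\eta$, resolution $\nu>0$.
>
> 1. Draw $n$ gradients at $\mathbf q=s\mathbf k$.
> 2. For each $i$, form $R_i^\pm=\prod_{j=1}^n\psi\big(\pm\widehat g_i^{(j)}/(n\nu)\big)$ and $u_i=\frac\nu2(R_i^+-R_i^-)$.
> 3. If $k_i-\operatorname{sign}(u_i)\in\mathcal K$, move there with probability $\min\{1,\eta|u_i|/s\}$.

The products are discarded after each step. The $n$ samples may be per-example, micro-batch or per-worker gradients. For $n=1$, the algorithm is stochastic rounding.

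### 4.3 Minimax Feasible-Gradient Bounds

**Theorem 3 (Feasible-gradient bound for product routing).** *Suppose Assumptions 1 and 2 hold. Let $\nu\ge\max\{Ls,\ \sigma/n^{1-1/p}\}$ and*
$$0<\eta\le\frac{2s}{\sigma+\nu}\exp\Big(-\frac{4\sigma^2}{n\nu^2}\Big).\tag{2}$$
*Then for every $T\ge1$, Algorithm 1 satisfies*
$$\mathcal E_T\le\frac{4\Delta}{d\eta T}+4\nu^2.$$

Taking $\nu=\max\{Ls,\sigma/\sqrt n\}$ recovers (1) up to constants. For $p>2$, a smaller stepsize permits a smaller $\nu$. Reducing the stepsize thus lowers the floor, which it does not do for stochastic rounding.

For homogeneous noise, part of this gain is available from the minibatch mean alone.

**Theorem 4 (An optimal amplifier of the mean).** *Let $\nu\ge\max\{Ls,\ 2\sigma/n^{2/3}\}$ and let $\eta$ satisfy (2). On every bounded homogeneous problem, the coordinatewise mean rule with*
$$\mathcal A(u)=\min\Big\{1,\ \frac{\eta\nu}{s}\sinh\frac{|u|}{\nu}\Big\}\tag{3}$$
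*satisfies $\mathcal E_T\le5\Delta/(d\eta T)+4\nu^2$.*

**Corollary 5 (Minimax floors).** *Let $T\ge(60K\kappa^2)^2$. The infimum over coordinatewise rules of the worst-case $\mathcal E_T$ has the following order. The last column gives the order of the batch size needed for $\mathcal E_T=O(L^2s^2)$.*

| Routes | Problems | Minimax $\mathcal E_T$ | Batch size |
|---|---|---|---|
| mean | bounded | $L^2s^2+\dfrac{\sigma^2}{n}$ | $\kappa^2$ |
| mean | bounded, homogeneous | $L^2s^2+\dfrac{\sigma^2}{n^{4/3}}+\dfrac{\sigma^2}{n\log T}$ | $\kappa^{3/2}+\dfrac{\kappa^2}{\log T}$ |
| arbitrary | moment order $p\in[2,\infty]$ | $L^2s^2+\dfrac{\sigma^2}{n^{2-2/p}}+\dfrac{\sigma^2}{n\log T}$ | $\kappa^{1/(1-1/p)}+\dfrac{\kappa^2}{\log T}$ |

The proofs are in Appendix C. The constants do not depend on the dimension, the bit width or $p$.

### 4.4 Unsaturated Problems and the Role of Bit Width

The hard problems of Section 3 push weights against the edge of the codebook. Call a problem *unsaturated* if $\mathbf g_{\mathcal Q}=\nabla f$ on the whole grid. For such problems the proof of (1) does not need its last term, and the remaining noise term is $\sigma^2/(\kappa\sqrt n)$. The separation between routes persists, with different exponents.

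**Theorem 6 (Long-run floors without saturation).** *Let $n\ge\kappa^{2/3}$ and $K\ge\kappa^{1/3}$. Consider coordinatewise rules that depend on neither $t$ nor $T$, and bounded homogeneous unsaturated problems. The minimax value of $\limsup_{T\to\infty}\mathcal E_T$ is*
$$\asymp\ L^2s^2+\frac{\sigma^2}{(\kappa n)^{4/5}}\quad\text{for mean rules},\qquad\asymp\ L^2s^2+\frac{\sigma^2}{\kappa n}\quad\text{for arbitrary routes}.$$
*These orders are attained by amplifier (3) and by product routing, respectively.*

The proof is in Appendix D.

**Remark 1 (Effect of bit width).** In this range, the best amplifier divides the noise term $\sigma^2/(\kappa\sqrt n)$ by a factor of order $(n^{3/2}/\kappa)^{1/5}$. Each additional bit roughly doubles $\kappa$, so the factor shrinks on finer grids and is constant at $\kappa=n^{3/2}$. The reason is that amplification suppresses fluctuations that scale with $s$, while introducing a skewness bias that does not. This agrees in direction with the ablation of Xu et al. (2026), although their experiments use Adam and lie outside our model.

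## 5 Conclusion and Limitations

For stateless coordinatewise rules, the noise floor of stochastic rounding is optimal under a second-moment bound and suboptimal under any higher moment bound. When the noise law can vary with the weights, the improvement requires a different way of combining the samples, because no amplifier of their mean can deliver it. Product routing gives the optimal tradeoff between batch size, tail weight and training time.

**Limitations.** At polynomial horizons the gain in effective batch size is logarithmic, and Theorem 2 shows that this cannot be improved within our class. The lower bounds are worst-case statements, so amplification may still help on a particular model. They exclude routes with momentum or other persistent state. Theorems 1 and 2 also exclude rules that read the code beyond the feasibility mask, and for group rules we treat only the mean route. Theorem 6 leaves the range $n<\kappa^{2/3}$ open. We have not optimized constants or run experiments.

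## Appendix A Related Work

**Learning with finite memory.** Hellman and Cover (1970) showed that nearly optimal finite automata for testing two known distributions move only on observations with extreme likelihood ratios. That idea underlies our exchange of time for accuracy, and the comparison of stationary odds in Appendix D follows their method. In our setting the noise law is unknown and may change with the iterate, and the loss couples the coordinates. Braverman et al. (2021) and Wu et al. (2026) study learners with a general finite state. They restrict the number of states, whereas we restrict how the codes move.

**Product estimators.** Products of factors $1+x_j$ appear in Bernoulli factories (Keane and O'Brien, 1994) and in betting estimators (Waudby-Smith and Ramdas, 2024). Catoni (2012) modifies such factors to handle heavy tails, and $\psi$ is a modification of this kind. Exact minibatch samplers use related products and trade batch size against convergence rate (Zhang and De Sa, 2019; Zhang et al., 2020). Ceperley and Dewing (1999) use the effect of Gaussian noise on exponential weights, which is related to the calculation behind Theorem 4. We borrow these devices. What is new is their use as a route and the minimax analysis.

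## Appendix B Proofs of the Lower Bounds

We use two results of Hoeffding (1963).

- A sum of $r$ independent variables, each in an interval of length $\ell$, exceeds its mean by $x$ with probability at most $\exp(-2x^2/(r\ell^2))$.
- The expectation of a convex function of a sample sum is no larger without replacement than with replacement. In particular, the same tail bound holds without replacement.

### B.1 A pair of linear problems

Let $P_{\rm h}$ and $P_{\rm a}$ be laws on $\mathbb R$ with a common mean $g>0$. A bar over a law denotes reflection about zero. Define two scalar problems, both started at code $0$.

- In problem $+$, the loss is $gx$ and the *home* code is $-K$. Samples have law $P_{\rm h}$ at home and $P_{\rm a}$ away from home.
- In problem $-$, the loss is $-gx$ and the home code is $K$. Samples have law $\bar P_{\rm h}$ at home and $\bar P_{\rm a}$ away from home.

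Away from home, the feasible gradient has magnitude $g$. For a coordinatewise rule, let $D_t(P)$ and $U_t(P)$ be the probabilities of a downward and an upward jump at step $t$, when that jump is feasible and the samples have law $P$.

**Lemma 7 (Coordinatewise rules).** *Let $\epsilon=1/(20T)$. Suppose that for all $t<T$,*
$$U_t(P_{\rm h})\ge0.9\,U_t(\bar P_{\rm a})-\epsilon,\qquad D_t(\bar P_{\rm h})\ge0.9\,D_t(P_{\rm a})-\epsilon,\qquad D_t(P_{\rm a})+U_t(\bar P_{\rm a})\le1.4.$$
*Then one of the two problems has $\mathcal E_T\ge g^2/4$. The same holds for $d$ independent copies of it.*

*Proof.* Let $h_t^\pm$ be the probability of being at home in problem $\pm$. Then
$$h_{t+1}^+\le h_t^+\big(1-U_t(P_{\rm h})\big)+(1-h_t^+)D_t(P_{\rm a}),$$
$$h_{t+1}^-\le h_t^-\big(1-D_t(\bar P_{\rm h})\big)+(1-h_t^-)U_t(\bar P_{\rm a}).$$
Adding these and writing $h_t=h_t^++h_t^-$ gives
$$h_{t+1}\le h_t+\big(D_t(P_{\rm a})+U_t(\bar P_{\rm a})\big)(1-0.9h_t)+2\epsilon.$$
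If $h_t\ge10/9$, the middle term is nonpositive. Otherwise the first two terms sum to at most $1.4-0.26h_t$. Hence $h_{t+1}\le\max\{h_t,1.4\}+2\epsilon$.

Since $h_0=0$, we have $h_t\le1.5$ for all $t\le T$. The two probabilities of being away therefore sum to at least $1/2$, and one of them has time average at least $1/4$. ∎

### B.2 Mean rules on groups

Let $\mu_{\rm h}$ and $\mu_{\rm a}$ be the laws of the mean of $n$ samples from $P_{\rm h}$ and $P_{\rm a}$.

**Lemma 8 (Mean rules).** *Suppose that, for some $w_0>0$,*
$$\mu_{\rm h}\ge0.9\,\bar\mu_{\rm a}\ \text{ on }(-\infty,0),\qquad w:=\mu_{\rm a}(0,\infty)\in[w_0,\,0.7].\tag{4}$$
*Consider a mean rule that is coordinatewise, or is a group rule with $N\ge C(w_0)\log(2T)$. Then some problem made of independent copies of the two scalar problems has $\mathcal E_T\ge g^2/16$.*

*Proof.* A mean rule moves up only when the batch mean is negative, and down only when it is positive. For a coordinatewise rule, (4) and its reflection therefore imply the hypotheses of Lemma 7.

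For a group rule, write $N=2H$ and give each group $H$ coordinates of each type. Fix one group. Let $X^\pm$ count its coordinates of type $\pm$ that are at home, and let $X=X^++X^-$. We analyze one step conditionally on the current codes, and write $X'$ for the next value of $X$.

*Marks.* Let $\mu_*$ be $\bar\mu_{\rm a}$ conditioned on $(-\infty,0)$. Give an *up-mark* to each away coordinate of type $-$ whose route is negative. By (4), $\mu_{\rm h}$ is a mixture in which $\mu_*$ has weight $0.9w$. Give an up-mark to each home coordinate of type $+$ whose route is drawn from this component.

The numbers of up-marked home and away coordinates satisfy
$$N_{\rm h}\sim\mathrm{Bin}(X^+,0.9w),\qquad N_{\rm a}\sim\mathrm{Bin}(H-X^-,w),\qquad\mathbb E(N_{\rm a}-N_{\rm h})\le w(H-0.9X).$$
Define *down-marks* by reflection, on the other two classes of coordinates.

Let $\Gamma_\uparrow$ be the number of up-marked away coordinates that jump, minus the number of up-marked home coordinates that jump. Define $\Gamma_\downarrow$ likewise. An unmarked coordinate cannot arrive home, so
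$$X'-X\le\Gamma_\uparrow+\Gamma_\downarrow.$$

Condition on the marks and on all unmarked routes. Within each marked set, the routes are i.i.d. and all masks equal one. Condition also on the number of jumps in each marked set. By equivariance, the two sets of jumping coordinates are then independent uniform subsets of the marked sets. Thus $\Gamma_\uparrow$ is a sum sampled without replacement from $N_{\rm a}$ copies of $+1$ and $N_{\rm h}$ copies of $-1$.

*Good steps.* Put $\delta=w_0/100$. Call the step *good* if the following hold, together with their counterparts for down-marks:
$$|N_{\rm h}-\mathbb EN_{\rm h}|\le\delta H,\qquad|N_{\rm a}-\mathbb EN_{\rm a}|\le\delta H,\qquad\Gamma_\uparrow\le(N_{\rm a}-N_{\rm h})_++\delta H.$$
By Hoeffding's bounds, a step fails to be good with probability at most $10e^{-\delta^2H/4}$.

If $X<1.25H$, a good step gives
$$X'\le X+1.4(H-0.9X)_++6\delta H\le1.5H.$$

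If $X\ge1.25H$, put $\lambda=17/16$. Then $\mathbb EN_{\rm h}-\lambda\mathbb EN_{\rm a}\ge wH/16$. Hence $N_{\rm h}\ge\lambda N_{\rm a}$ whenever both counts are within $\delta H$ of their means, and in that case
$$N_{\rm a}\lambda+N_{\rm h}/\lambda\le N_{\rm a}+N_{\rm h}.$$
Comparison with sampling with replacement bounds the conditional mean of $\lambda^{\Gamma_\uparrow}$ by one. The same holds for $\Gamma_\downarrow$, so
$$\mathbb E\big[\lambda^{X'-X}\mathbf 1_{\rm good}\big]\le1.$$

*Excursions.* Initially $X=0$. If all steps are good and $X$ reaches $1.75H$, it does so during an excursion above $1.25H$ that begins at a value at most $1.5H$. From any fixed starting time, $\lambda^{X}$ is a nonnegative supermartingale if we set it to zero at a bad step or when $X$ falls below $1.25H$.

The maximal inequality and a union bound over starting times give
$$\Pr\Big(\max_{t<T}X_t\ge1.75H\Big)\le T\big(10e^{-\delta^2H/4}+\lambda^{-H/4}\big)\le\tfrac12$$
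for $N\ge C(w_0)\log(2T)$. On the complementary event, at least $N/8$ coordinates are away at every step. ∎

### B.3 Two binomial estimates

Let $B_{m,\theta}$ be the probability mass function of $\mathrm{Bin}\big(2m,\frac{e^\theta}{1+e^\theta}\big)-m$. Its mean is $m\tanh(\theta/2)$, and the sum of $n$ independent copies has mass function $B_{nm,\theta}$.

**Lemma 9 (A change of variance).** *For $\theta,\theta'\ge0$ and every integer $j$,*
$$B_{9n,-\theta'}(j)\le\sqrt{10/9}\;e^{28n(\theta+\theta')^2}B_{10n,\theta}(j).$$

*Proof.* We may assume $|j|\le9n$. With $a_m=4^{-m}\binom{2m}{m}$,
$$B_{m,\theta}(j)=\frac{a_me^{\theta j}}{\cosh^{2m}(\theta/2)}\exp\Big(-2\sum_{i=1}^{|j|}\operatorname{artanh}\frac{2i-1}{2m+1}\Big).$$
The sequence $\sqrt m\,a_m$ increases, so $a_{9n}/a_{10n}\le\sqrt{10/9}$. Since $\operatorname{artanh}'\ge1$, the ratio of the last factors is at most
$$\exp\Big(-2j^2\Big[\frac1{18n+1}-\frac1{20n+1}\Big]\Big)\le e^{-j^2/(100n)}.$$
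Finally, $\cosh^{20n}(\theta/2)\le e^{2.5n\theta^2}$ and $(\theta+\theta')|j|-j^2/(100n)\le25n(\theta+\theta')^2$. ∎

For $0<\theta\le1/4$, let $Y_\theta=\mathrm{Bin}\big(3,\frac{2e^\theta}{1+2e^\theta}\big)-2$. Then $|Y_\theta|\le2$ and
$$\mathbb EY_\theta=\frac{2(e^\theta-1)}{1+2e^\theta}\in[\theta/2,\ \theta].$$

**Lemma 10 (Skewness).** *Let $\omega$ be the mass function of a sum of $n$ independent copies of $Y_\theta$, and let $\zeta=2\theta+1/(2n)$. For every integer $j\ge-2n\theta$,*
$$\omega(j)\le\exp(3n\zeta^{3/2})\,\omega(-j).$$

*Proof.* The case $j=0$ is trivial, and $\omega(j)=0$ for $j>n$. For $1\le j\le n$,
$$\frac{\omega(j)}{\omega(-j)}=e^{2\theta j}\prod_{i=1-j}^{j}\frac{2(n+i)}{2n+i}=e^{2\theta j}\,\frac{1+j/n}{1+j/(2n)}\prod_{i=1}^{j-1}\frac{1-i^2/n^2}{1-i^2/(4n^2)}.$$
Using $(1-x)/(1-x/4)\le e^{-3x/4}$, the logarithm of this ratio is at most
$$\zeta j-\frac{(j-1)^3}{4n^2}\le\zeta+n\zeta^{3/2}\le3n\zeta^{3/2}.$$
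The last step uses $\zeta\ge1/(2n)$.

For $1\le j\le2n\theta\le n/2$, the same formula gives
$$\frac{\omega(j)}{\omega(-j)}\ge\prod_{i=1}^{j-1}\Big(1-\frac{i^2}{n^2}\Big)\ge e^{-j^3/n^2}\ge e^{-n\zeta^3}.$$
Since $\zeta\le1$, this covers the negative indices. ∎

### B.4 Proof of Theorem 1

We verify (4) with
$$w_0=\min\Big\{\tfrac14,\ \inf_{n\ge1}\Pr\big(\mathrm{Bin}(3n,2/3)>2n\big)\Big\}.$$
This absolute constant is positive, because each probability is positive and they converge to $1/2$.

(a) Choose $\theta,\theta'$ so that $10\tanh(\theta/2)=9\tanh(\theta'/2)=1/(20\sqrt n)$. Let $P_{\rm h}$ and $P_{\rm a}$ be $B_{10,\theta}$ and $B_{9,\theta'}$, with values scaled by $\sigma/10$. Both are supported in $[-\sigma,\sigma]$ and have mean $g=\sigma/(200\sqrt n)$.

Since $\theta+\theta'\le1/(40\sqrt n)$, Lemma 9 gives $\mu_{\rm h}\ge0.9\bar\mu_{\rm a}$. Comparison with the untilted binomials gives $w\ge1/4$ and $0.9w\le\mu_{\rm h}(-\infty,0)\le1/2$. Lemma 8 applies.

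(b) We take $P_{\rm h}=P_{\rm a}$, which makes the problem homogeneous.

For $n\ge1000$, use the law of $\sigma Y_\theta/4$ with $\theta=n^{-2/3}/100$. Then $3n\zeta^{3/2}\le3(0.07)^{3/2}<0.1$, so Lemma 10 gives the domination in (4).

For $n<1000$, use the law on $\{\pm\sigma\}$ with mean $\sigma/(100n)$. Its batch likelihood ratio against its reflection is everywhere at least $e^{-0.04}$.

In both cases $g\ge\sigma n^{-2/3}/1000$ and $w\ge w_0$. Domination gives $0.9w\le1-w$, so $w\le0.7$. Lemma 8 applies. ∎

### B.5 Proof of Theorem 2

In both parts, $P_{\rm a}$ puts masses $(1\pm\delta)/2$ on two opposite points, with $\delta\le0.1/\sqrt n$. Its Kullback–Leibler divergence from $\bar P_{\rm a}$ is $\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$. By Pinsker's inequality, the two batch laws are within total variation distance $\sqrt{2n}\,\delta<0.4$. Since $D_t(P_{\rm a})+U_t(P_{\rm a})\le1$, the third hypothesis of Lemma 7 holds.

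We check the first hypothesis for every $[0,1]$-valued function of the batch. The second then follows by reflection.

(a) Let $P_{\rm a}$ be the law on $\{\pm\sigma/2\}$ with mean $g=\sigma n^{1/p-1}/40$, and put $\alpha=1/(10n)$. Let $P_{\rm h}$ draw from $\bar P_{\rm a}$ with probability $1-\alpha$, and otherwise return $(2-\alpha)g/\alpha$. Its mean is $g$, and its $L^p$ norm is at most
$$\sigma/2+\alpha^{1/p}\cdot20ng\le\sigma.$$
Moreover, $P_{\rm h}^{\otimes n}\ge(1-\alpha)^n\bar P_{\rm a}^{\otimes n}\ge0.9\,\bar P_{\rm a}^{\otimes n}$.

(b) Put $\ell=\log(20T)$ and $\delta=0.01/\sqrt{n\ell}$. Let $P_{\rm h}=P_{\rm a}$ be the law on $\{\pm\sigma\}$ with mean $g=\delta\sigma$. If $S$ is the sum of the $n$ signs, the likelihood ratio of $P_{\rm h}^{\otimes n}$ to $\bar P_{\rm a}^{\otimes n}$ is $\exp(2S\operatorname{artanh}\delta)$.

Under $\bar P_{\rm a}^{\otimes n}$, we have $S\ge-n\delta-\sqrt{2n\ell}$ outside an event of probability at most $1/(20T)$. Outside that event, the ratio is at least
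$$\exp\big(-4\delta(n\delta+\sqrt{2n\ell})\big)\ge0.9.$$

In each part, Lemma 7 gives $\mathcal E_T\ge g^2/4$. ∎

## Appendix C Proofs of the Upper Bounds

### C.1 A descent lemma

Both algorithms have the following form. Each coordinate computes nonnegative variables $R^+$ and $R^-$. With $\rho=\eta\nu/(2s)$, it attempts a move in direction $-\operatorname{sign}(R^+-R^-)$ with probability $\min\{1,\rho|R^+-R^-|\}$.

Write $y=|g_i|/\nu$. Put $(R,R')=(R^+,R^-)$ if $g_i\ge0$, and exchange the two otherwise.

**Lemma 11.** *Let $\nu\ge Ls$. Suppose there are constants $A,V>0$ such that, for every endpoint and coordinate,*
$$A(1+y)\le\mathbb ER\le Ae^{1/4+y},\qquad\mathbb ER'\le Ae^{1/4-y},\qquad\mathbb ER^2\le V(\mathbb ER)^2.$$
*If $\eta AV(\sigma+\nu)\le2s$, then $\mathcal E_T\le4\Delta/(d\eta AT)+4\nu^2$.*

*Proof.* The probabilities of attempting a descent move and an ascent move are
$$D=\mathbb E\min\{1,\rho(R-R')_+\}\le\rho Ae^{1/4+y},\qquad U=\mathbb E\min\{1,\rho(R'-R)_+\}\le\rho Ae^{1/4-y}.$$
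To bound $D$ from below, set $\rho'=\rho A(1+y)/\mathbb ER\le\rho$. Since $y\le\sigma/\nu$, the stepsize condition gives $\rho AV(1+y)\le1$. The inequality $\min\{1,z\}\ge z-z^2/4$ yields
$$\mathbb E\min\{1,\rho R\}\ge\rho'\mathbb ER-\tfrac14V(\rho'\mathbb ER)^2\ge\tfrac34\rho A(1+y).$$
For $y\ge1$ we have $\mathbb ER'\le A/2$, and hence
$$D\ge\mathbb E\min\{1,\rho R\}-\rho\,\mathbb ER'\ge\tfrac14\rho A(3y+1).$$

The upper bound in Assumption 1 is a sum over coordinates, so dependence between coordinates plays no role. A descent move contributes at most $-s\nu(y-\frac12)$ to it. An ascent move contributes at most $s\nu(y+\frac12)$. We measure expected contributions in units of $s\nu\rho A$.

- The ascent move contributes at most $(y+\frac12)e^{1/4-y}\le1$, whether or not it is feasible.
- A feasible descent move contributes at most $1-y^2/2$. For $y\le\frac12$, this follows from $(\frac12-y)e^{1/4+y}\le0.65$. For $\frac12\le y\le1$, the contribution is nonpositive. For $y\ge1$, it follows from $(y-\frac12)(3y+1)\ge2y^2$.
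- An infeasible descent move contributes nothing, and the feasible gradient of that coordinate is zero.

Since $s\nu\rho A=\eta A\nu^2/2$, summing over coordinates gives
$$\mathbb E[f(\mathbf q_{t+1})-f(\mathbf q_t)\mid\mathbf q_t]\le\frac{\eta A}{4}\Big(4d\nu^2-\|\mathbf g_{\mathcal Q}(\mathbf q_t)\|_2^2\Big).$$
Take expectations and sum over $t<T$. ∎

### C.2 Proof of Theorem 3

By symmetry, assume $g_i\ge0$. Let $x=\widehat g_i^{(1)}/(n\nu)$ and $v=\mathbb E(|x|-1)_+$. Independence of the samples gives
$$\mathbb ER^\pm=(1+v\pm y/n)^n,$$
and both bases are nonnegative because $\psi\ge0$.

For $2\le p<\infty$, the inequality $(|x|-1)_+\le|x|^p/4$ gives
$$nv\le\frac n4\Big(\frac{\sigma}{n\nu}\Big)^p\le\frac14.$$
For $p=\infty$, we have $|x|\le1$ and $v=0$. Thus the first-moment hypotheses of Lemma 11 hold with $A=1$.

Since $\psi$ is 2-Lipschitz and $\mathbb E\psi(x)\ge1$,
$$\frac{\mathbb ER^2}{(\mathbb ER)^2}=\Big(1+\frac{\operatorname{Var}\psi(x)}{(\mathbb E\psi(x))^2}\Big)^n\le\exp\Big(\frac{4\sigma^2}{n\nu^2}\Big)=:V.$$
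With these constants, (2) is the stepsize condition of Lemma 11. ∎

### C.3 Proof of Theorem 4

Amplifier (3) corresponds to $R^\pm=\exp(\pm\bar g_i/\nu)$. Put $\tau=1/(n\nu)$ and $\Lambda(z)=\log\mathbb Ee^{z\xi}$. The variable $\xi$ is centered and lies in an interval of length $2\sigma$. The derivatives $\Lambda''$ and $\Lambda'''$ are central moments of a tilted law on that interval, so $0\le\Lambda''\le\sigma^2$ and $|\Lambda'''|\le2\sigma^3$.

By independence of the samples,
$$\mathbb ER^\pm=A_0\exp\big(\pm(g_i/\nu+\varsigma_i\beta)\big),\tag{5}$$
where
$$A_0=e^{n(\Lambda(\tau)+\Lambda(-\tau))/2},\qquad\beta=\frac n2\big(\Lambda(\tau)-\Lambda(-\tau)\big).$$
Taylor's theorem gives
$$1\le A_0\le e^{\sigma^2/(2n\nu^2)},\qquad|\beta|\le\frac{\sigma^3}{3n^2\nu^3}\le\frac18.\tag{6}$$
The first-moment hypotheses of Lemma 11 therefore hold with $A=A_0e^{-1/8}$.

The bound $\Lambda(\pm2\tau)-2\Lambda(\pm\tau)\le\tau^2\sigma^2$ allows $V=e^{\sigma^2/(n\nu^2)}$. Then $AV\le e^{4\sigma^2/(n\nu^2)}$, so (2) implies the stepsize condition. Finally, $4/A\le5$. ∎

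### C.4 Proof of Corollary 5

For the grid floor, we truncate the quadratic example of Xu et al. (2026). Take exact gradients of the separable loss with
$$\partial_if(\mathbf x)=\operatorname{clamp}\big(L(x_i-s/2);-\sigma,\sigma\big).\tag{7}$$
This problem is bounded, homogeneous and unsaturated, and every rule has $\mathcal E_T\ge L^2s^2/4$ on it. Theorems 1 and 2 give the other terms of the lower bounds. The largest of three terms is at least a third of their sum.

For the upper bounds, note that any endpoint is at most $2Kd$ one-cell moves from a minimizer over $\mathcal Q$. Each move raises the loss by at most $s\sigma+Ls^2/2$. Hence $\Delta\le3Kds\sigma$.

The first row follows from (1) with $\eta=s/\sigma$. For the second and third rows, apply Theorems 4 and 3, respectively. Take the smallest admissible $\nu$ that is also at least $\sigma\sqrt{8/(n\log T)}$.

Since $\log T\ge8$, we have $\nu\le2\sigma$, so $\eta=s/(2\sigma\sqrt T)$ satisfies (2). The term involving $\Delta$ is then at most $30K\sigma^2/\sqrt T\le L^2s^2$. ∎

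## Appendix D Proof of Theorem 6

Write $z=(\kappa n)^{-2/5}$. The hypotheses imply $1/n\le z\le1$ and $\kappa z\le\kappa^{1/3}\le K$.

### D.1 Upper bounds

The samples are bounded, so a sufficiently small fixed stepsize makes the cap inactive on all problems. In an unsaturated problem, the mask removes only moves whose contribution to the bound in Assumption 1 is nonnegative.

Put $\alpha=Ls/(2\nu)\le1/2$, and now let $y=g_i/\nu$ carry its sign. The expected contribution of coordinate $i$ is at most $s\nu\rho$ times
$$F=-y\,\mathbb E(R^+-R^-)+\alpha\,\mathbb E(R^++R^-).$$
The loss is bounded on the finite grid. By telescoping, the average of $\mathbb EF$ over coordinates and steps is therefore at least $-O(1/T)$.

**Product routing.** Take $\nu=\max\{Ls,\sigma/n\}$, and assume $y\ge0$ by symmetry. Here $\mathbb ER^\pm=(1\pm y/n)^n$. Thus $W=\mathbb E(R^+-R^-)\ge2y$ and $\mathbb ER^-\le1$, which gives
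$$F\le-(y-\alpha)W+2\alpha.$$
If $y\ge\alpha$, this is at most $-y^2+\alpha^2+2\alpha$. If $y<\alpha$, then $W\le2$ and $F\le4\alpha$. In both cases $F\le5\alpha-y^2$, so
$$\limsup_T\mathcal E_T\le\tfrac52Ls\nu=\tfrac52\max\Big\{L^2s^2,\ \frac{\sigma^2}{\kappa n}\Big\}.$$

**The amplifier (3).** Take $\nu=2\sigma\max\{\kappa z^2,1/\kappa\}$. Since $(\kappa z^2)^{5/6}\kappa^{-1/6}=n^{-2/3}$, this choice is admissible in Theorem 4. Put $r=y+\varsigma_i\beta$. By (5),
$$\frac F{2A_0}=-y\sinh r+\alpha\cosh r.$$
We have $yr\ge\frac34r^2-\beta^2$ and
$$1\le\frac{\sinh r}{r}\le\cosh r\le1+\tfrac12r\sinh r.$$
Since $\alpha+\beta^2\le1$, these inequalities give
$$\frac F{2A_0}\le(\alpha+\beta^2)\cosh r-\tfrac34r\sinh r\le\alpha+\beta^2-\tfrac14r^2.$$
The constant $A_0$ is the same for all coordinates and endpoints. Using $y^2\le2r^2+2\beta^2$, we obtain
$$\limsup_T\mathcal E_T\le4Ls\nu+10\beta^2\nu^2.$$
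By (6), $|\beta|\nu\le\sigma z/12$. Also $Ls\nu=2\max\{\sigma^2z^2,L^2s^2\}$, which proves the claimed order.

### D.2 Lower bounds

Problem (7) gives the term $L^2s^2$. For the noise terms, let $m$ be an integer with $1\le m\le K/2$ and $g:=mLs\le\sigma/4$. Let $Y$ have mean $g$ and satisfy $|Y|\le\sigma/2$. Define two scalar problems by the samples
$$\widehat g=L\operatorname{clamp}(x;-2ms,2ms)\pm Y.$$
They are $L$-smooth, bounded, homogeneous and unsaturated, with minimizing codes $\mp m$. Start problem $\pm$ at code $\pm K$. Independent copies give any dimension $d$.

Let $D_k^\pm$ and $U_k^\pm$ be the downward and upward jump probabilities at code $k$. Suppose that, for all $k$,
$$D_k^+\le e^\epsilon D_k^-,\qquad U_k^-\le e^\epsilon U_k^+,\qquad\text{where }m\epsilon\le1/6.\tag{8}$$
We claim that one of the two problems has $\lim_T\mathcal E_T\ge g^2/12$.

Let $\pi^\pm$ be the limiting time-averaged laws of the two finite birth–death chains. They are supported on reachable codes and satisfy $\pi_k^\pm U_k^\pm=\pi_{k+1}^\pm D_{k+1}^\pm$. Let $I_\pm=\{k:|k\pm m|<m/2\}$.

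Take $i\in I_+$ and $j\in I_-$ with $\pi_i^+\pi_j^->0$. Reachability gives $D_k^+>0$ for $k>i$ and $U_k^->0$ for $k<j$. Since $j-i\le3m$,
$$\frac{\pi_j^+\pi_i^-}{\pi_i^+\pi_j^-}=\prod_{k=i}^{j-1}\frac{U_k^+D_{k+1}^-}{U_k^-D_{k+1}^+}\ge e^{-6m\epsilon}\ge e^{-1}.$$
Summing over $i$ and $j$ gives
$$\pi^+(I_+)\,\pi^-(I_-)\le e\,\pi^+(I_-)\,\pi^-(I_+).$$
Thus $\pi^+(I_+)$ and $\pi^-(I_-)$ cannot both exceed $2/3$. Outside $I_\pm$, the gradient of problem $\pm$ has magnitude at least $g/2$. This proves the claim.

It remains to choose $m$ and $Y$. If either choice below gives $m=0$, the grid floor already dominates the desired bound up to a constant.

**Arbitrary routes.** Take $m=\lfloor\sqrt{\kappa/(48n)}\rfloor$ and $Y\in\{\pm\sigma/2\}$. Then $m\le K/2$ and $g\le\sigma/4$. The batch likelihood ratio between the two problems lies in $[e^{-\epsilon},e^\epsilon]$ with $\epsilon=8nm/\kappa$. Hence (8) holds, and $g^2\ge c\sigma^2/(\kappa n)$.

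**Mean rules.** Take $m=\lfloor\kappa z/32\rfloor$, so that $m\le K/2$ and $g\le\sigma z/32$. Let $Y=\sigma Y_\theta/4$, with $\theta$ chosen to give mean $g$. Then
$$4g/\sigma\le\theta\le8g/\sigma\le z/4.$$
In either problem, the batch mean has the form $L\operatorname{clamp}(x;-2ms,2ms)+\sigma S/(4n)$. In the notation of Lemma 10, $S$ has mass function $\omega$ in problem $+$ and its reflection in problem $-$.

A downward jump requires a positive batch mean, and hence $S>-8ng/\sigma\ge-2n\theta$. An upward jump likewise requires $S<2n\theta$. Since $\zeta=2\theta+1/(2n)\le z$, Lemma 10 gives both comparisons in (8) with $\epsilon=3nz^{3/2}$. Finally,
$$m\epsilon\le\tfrac3{32}\kappa nz^{5/2}=\tfrac3{32}<\tfrac16,\qquad g^2\ge c\sigma^2z^2=\frac{c\sigma^2}{(\kappa n)^{4/5}}.\qquad∎$$
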